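\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfC}{\mathbf{C}}

\begin{document}

\title{\bf Approximation by Coupled Logistic Equations: the Number of Equations Needed for the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals from the unit ball of $C^r([0,1],\R^d)$ are approximated by an affine output of $n$ coupled logistic equations. The coefficients are bounded by $\Lambda$, and the initial state is any point of the open unit cube. For fixed $n$, the worst-case uniform error cannot decay faster than $\Lambda^{-r}$. This rate is shown to be attained if and only if $n\geq(r+1)d+3$. In particular, for scalar signals with one bounded derivative, five equations attain the optimal rate and four do not.
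\end{abstract}

\section{Introduction}

A solution of the logistic equation $\dot x=\alpha x(1-x)$ that starts in $(0,1)$ is a sigmoid. Tyukin, van Leeuwen and Prokhorov \cite{TLP} used this fact to restate approximation by sigmoids \cite{Cybenko} in dynamical terms. Given a continuously differentiable signal $g$ on a compact interval and $\varepsilon>0$, there are $n$ independent logistic equations whose output
\[
y(t)=\sum_{i=1}^n c_ix_i(t)
\]
satisfies $|y(t)-g(t)|\leq\varepsilon$. The number $n$ depends on $g$ and $\varepsilon$. This cannot be avoided: the numerator of $y$ is a sum of at most $2^n$ real exponentials, so $y$ changes sign fewer than $2^n$ times.

In Section 5 of \cite{TLP} the outputs are fed back into the growth rates. The resulting {\it coupled} logistic equations are proposed as approximators of general dynamics, again with as many equations as the accuracy requires. The dimension is likewise allowed to grow in the approximation theorems for continuous-time recurrent networks \cite{FN} and for Lotka--Volterra systems \cite{KV}. We ask how far the number of equations can be reduced once coupling is allowed.

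Outside the logistic class, models of fixed size can be universal. Rubel \cite{Rubel} found a universal implicit differential equation, and Boshernitzan \cite{Bosh} a universal formula with four parameters; the structure of such formulas is analyzed in \cite{Yarotsky}. Bournez and Pouly \cite{BP} constructed one polynomial system that approximates every continuous function on the whole line within any positive continuous tolerance. They estimate its dimension at more than three hundred. In discrete time, recurrent networks can gain accuracy by running longer \cite{AHB}. None of these results concerns logistic equations, or determines the dimension that a given rate of approximation requires.

With the number of equations fixed, the resource left is the size $\Lambda$ of the coefficients, which sets the speed of the system. A counting argument in the manner of \cite{KT} shows that for signals with $d$ components and $r$ bounded derivatives the worst-case error is at least of order $\Lambda^{-r}$. We prove that, with an affine output and a free initial state in the open unit cube, this order is attained exactly when
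\[
n\geq (r+1)d+3 .
\]
Three equations are needed for chaos, and $rd$ hold the signal and its derivatives. The remaining $d$ are forced by the logistic form, which ties the integral of the output to the state. To our knowledge neither direction of this statement was known.

The construction uses the symbolic dynamics of a chaotic oscillator to carry a message, as in \cite{HGO}. It passes the message through $r$ integrators, as in higher-order sigma-delta modulation \cite{DD}. The oscillator is related to the switched linear one of \cite{CBS}, and its horseshoe is of Shilnikov's type \cite{Shilnikov}. The lower bound is more delicate, because four logistic equations are already capable of chaos. We show that a system below the threshold cannot be chaotic throughout the time in which it follows a suitably generic signal. This combines o-minimal geometry with Yomdin's theory \cite{Yomdin} and a version of Young's theorem that flows on surfaces have zero entropy \cite{Young}.

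Section 2 defines the systems and the error. Section 3 gives the upper bound and Section 4 the lower bounds. Their scope is discussed in Section 5, two examples follow in Section 6, and Section 7 is a summary. The lemmas and theorems are proved in the Appendix.

\section{Problem Formulation}

We consider the system
\begin{equation}\label{sys}
\dot x_i=x_i(1-x_i)\Big(\alpha_i+\sum_{j=1}^n w_{ij}x_j\Big),\quad i=1,\dots,n,\qquad y=\bfC\bfx+\bfc_0\in\R^d,
\end{equation}
with $\bfx(0)\in(0,1)^n$. For $W=(w_{ij})=0$ its state equations are the normalized ones of \cite{TLP}. For $\alpha=0$ and $W$ of rank one they are the feedback equations of that paper. We allow any number of feedback loops and an output bias $\bfc_0$.

The substitution $2x_i-1=\tanh u_i$ brings (\ref{sys}) to the equivalent form
\begin{equation}\label{tanh}
\dot\bfu=\mathbf{a}+V\tanh\bfu,\qquad \bfu(0)\in\R^n,
\end{equation}
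with an output affine in $\tanh\bfu$. Scalar functions act on vectors componentwise. Passing between the two forms changes the largest coefficient by at most a factor depending on $n$.

Vectors are measured in the maximum norm. We write $\|f\|$ for the supremum norm on $[0,1]$, and $\|f\|_k=\max_{0\leq j\leq k}\|f^{(j)}\|$. Fix integers $r,d\geq1$ and let
\[
B^r=\{g\in C^r([0,1],\R^d):\ \|g\|_r\leq1\}.
\]
Let $\mathcal{Y}_n(\Lambda)$ be the set of outputs of (\ref{sys}) for which all entries of $\alpha$, $W$, $\bfC$, $\bfc_0$ lie in $[-\Lambda,\Lambda]$. The worst-case error is
\[
E_n(\Lambda)=\sup_{g\in B^r}\ \inf_{y\in\mathcal{Y}_n(\Lambda)}\|y-g\| .
\]
Both the coefficients and the initial state may depend on $g$.

Two questions arise. How fast can $E_n(\Lambda)$ decrease when $n$ is fixed? What is the least $n$ for which it decreases that fast?

\section{Approximation with a Fixed Number of Equations}

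The first ingredient is a small system whose output can be steered, on average, by the choice of its initial state. Changing the plan for the future should hardly disturb the past.

\begin{lem}\label{generator}
There are a system (\ref{sys}) with $d+3$ equations, a nonempty family $\Omega$ of its outputs $\phi:[0,\infty)\to\R^d$, and constants $A_0,\gamma_0>0$ with the following properties. The initial states lie in a compact subset of the open cube. For every $\phi\in\Omega$, $S\geq0$, $L\geq1$ and measurable $v:[S,S+L]\to[-3,3]^d$, there is $\tilde\phi\in\Omega$ such that
\begin{align}
|\tilde\phi(t)-\phi(t)|&\leq A_0e^{-\gamma_0(S-t)}, && 0\leq t\leq S,\label{past}\\
\Big|\int_S^t(\tilde\phi-v)\Big|&\leq A_0\sqrt L, && S\leq t\leq S+L.\label{future}
\end{align}
\end{lem}

We run this system fast and feed its output into $d$ chains of $r$ logistic equations, which act as integrators.

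\begin{thm}\label{upper}
Let $n=(r+1)d+3$. There is a constant $A=A(r,d)$ such that for every sufficiently large $\Lambda$ one system (\ref{sys}), with coefficients in $[-\Lambda,\Lambda]$, has the following property. For every $g\in C^r([0,\infty),\R^d)$ with $|g^{(j)}|\leq1$ for $0\leq j\leq r$, there is an initial state for which
\[
|y^{(j)}(t)-g^{(j)}(t)|\leq A\Lambda^{j-r},\qquad t\geq0,\quad 0\leq j\leq r-1 .
\]
The same holds on $[0,1]$ for $g\in B^r$. In particular, $E_n(\Lambda)\leq A\Lambda^{-r}$.
\end{thm}

Every smooth function on $[0,1]$ is a multiple of an element of $B^r$. Rescaling the output therefore gives the following.

\begin{cor}\label{dense}
With unrestricted coefficients, the outputs of $(r+1)d+3$ equations are dense in $C^{r-1}([0,1],\R^d)$. In particular, five equations approximate every continuous real function on $[0,1]$.
\end{cor}

\begin{rmk}\normalfont
The coefficients in Theorem \ref{upper} do not depend on the signal. All information about $g$ is stored in the initial state.
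\end{rmk}

\section{Lower Bounds}

The logistic form enters the lower bounds through one identity. Let $\sigma(u)=1/(1+e^{-u})$ and, following Volterra's averaging argument \cite{HS}, let $\bfv(t)=\int_0^t\bfx$. Every solution of (\ref{sys}) satisfies
\begin{equation}\label{volterra}
\bfx(t)=\sigma\big(\bfu_0+\alpha t+W\bfv(t)\big),\qquad \int_0^t y=\bfC\bfv(t)+\bfc_0t,
\end{equation}
where $\bfu_0=\sigma^{-1}(\bfx(0))$. Hence both the state and the vector
\[
Jy(t)=\Big(t,\ \int_0^ty,\ y(t),\ \dots,\ y^{(r-1)}(t)\Big)\in\R^m,\qquad m=(r+1)d+1,
\]
are elementary functions of the $n+1$ variables $(t,\bfv)$. Prescribing $Jy(t)$ should leave $n-(r+1)d$ degrees of freedom. The next lemma makes this count uniform in the coefficients, however large or degenerate they are.

Call a family $\mathcal{Z}$ of nonempty compact subsets of $[0,1]^n$ {\it thin} if it is compact in the Hausdorff metric and each member is a finite union of $C^1$ submanifolds of dimension at most two.

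\begin{lem}\label{slices}
Let $n\leq(r+1)d+2$. There are a polynomial $g_*$ with $\|g_*\|_r\leq1/4$, times $t_0,\dots,t_D\in(0,1)$ and a thin family $\mathcal{Z}$ such that for every $\rho>0$ some $\delta>0$ has the following property. If an output of (\ref{sys}), with arbitrary coefficients, satisfies $\|y-g_*\|_{r-1}\leq\delta$, then for some $i$ and some $Z\in\mathcal{Z}$
\[
\mathrm{dist}(\bfx(t),Z)\leq\rho\qquad\mbox{whenever } |t-t_i|\leq\delta .
\]
\end{lem}

Near a thin family there are only subexponentially many distinguishable orbits, whereas the optimal rate calls for exponentially many. This gives the second part of our main lower bound.

\begin{thm}\label{lower}
1) For every $n$ there is $c=c(n,r,d)>0$ such that $E_n(\Lambda)\geq c\Lambda^{-r}$ for all sufficiently large $\Lambda$.

2) If $n\leq(r+1)d+2$, then $\Lambda^rE_n(\Lambda)\to\infty$ as $\Lambda\to\infty$.
\end{thm}

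Idle equations can always be added, so Theorems \ref{upper} and \ref{lower} answer both questions of Section 2.

\begin{cor}\label{threshold}
$E_n(\Lambda)$ has exact order $\Lambda^{-r}$ if and only if $n\geq(r+1)d+3$.
\end{cor}

Three equations below the threshold, almost a whole power of $\Lambda$ is lost on a single analytic signal.

\begin{thm}\label{saturation}
Let $n\leq(r+1)d$. There are a real-analytic $g\in B^r$ and $\varepsilon_0>0$ such that $\|y-g\|_{r-1}\geq\varepsilon_0$ for every output of (\ref{sys}), with arbitrary coefficients. Moreover, for every real $s>r-1$,
\[
\Lambda^s\inf_{y\in\mathcal{Y}_n(\Lambda)}\|y-g\|\to\infty\qquad\mbox{as }\Lambda\to\infty .
\]
\end{thm}

\section{Discussion}

In the coordinates (\ref{tanh}), the solutions used in Theorem \ref{upper} lie in an invariant affine subspace of dimension $rd+3$. A general smooth system with $rd+3$ variables can therefore do the same work. By Theorem \ref{lower}, the other $d$ equations cannot be removed within the logistic class.

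The estimation scheme of \cite{TLP} takes the initial state as known. Theorem \ref{upper} shows how much this assumption carries in the coupled case. If the initial state is free, one set of coefficients fits every signal in $B^r$ to within $A\Lambda^{-r}$. A close fit then says nothing about the mechanism that produced the signal. The theorem is an existence result and does not supply a practical learning rule, since its orbits are exponentially sensitive to the initial state.

One question is left open. For $n=(r+1)d+1$ and $n=(r+1)d+2$ we prove that the optimal rate fails, but not by how much. Nor do we decide whether the outputs are dense in $C^{r-1}$ for these two values. Corollary \ref{dense} and Theorem \ref{saturation} settle density for every other $n$.

\section{Examples}

\subsection{Example 1}

Let $r=d=1$ and $z_i=\tanh u_i$. The system constructed in the Appendix is
\begin{align*}
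\dot u_1&=\lambda(z_1-z_2-z_4/K), & \dot u_2&=\lambda(z_1+z_2-z_4/K),\\
\dot u_3&=\lambda M(z_4/K-z_3), & \dot u_4&=K^2(\dot u_1+\dot u_3),\\
\dot u_5&=\kappa(6z_4/\bar s-3), & y&=z_5/\kappa .
\end{align*}
The positive constants $M$, $K$, $\kappa$, $\bar s$ are fixed once, and only the speed $\lambda$ varies. The first four equations make $z_4$ switch between values near $-1$ and $1$, with dwell times selected by the initial state. The fifth integrates $z_4$. Every signal with $|g|,|\dot g|\leq1$ is reproduced on $[0,\infty)$ with error $O(1/\lambda)$. With four equations and coefficients $O(\lambda)$, this worst-case order is impossible even on $[0,1]$, and even if the coefficients are tuned to each signal.

\subsection{Example 2}

We now fix $n$ and ask how much is gained on infinitely smooth signals. Let $d=1$ and $n\geq5$. Theorem \ref{upper} with $r=n-4$ gives error $O(\Lambda^{-(n-4)})$ for every such signal. Theorem \ref{saturation} with $r=n-1$ gives an analytic signal for which no exponent above $n-2$ is possible.

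For vector signals the two exponents can coincide. Let $d=3$ and $n=3k$ with $k\geq3$. Theorem \ref{upper} applies with $r=k-2$, and Theorem \ref{saturation} with $r=k-1$. The largest exponent that $3k$ equations achieve on every smooth curve in $\R^3$ is thus exactly $k-2$.

\section{Conclusion}

Coupling removes the need for a growing number of logistic equations, provided the coefficients may grow and the initial state is free. For system (\ref{sys}), the best worst-case order on $B^r$ is $\Lambda^{-r}$, and the least number of equations that achieves it is $(r+1)d+3$. Each further order of accuracy costs exactly one equation per output. The size of the error at the two values of $n$ just below the threshold remains to be determined.

\section{Appendix}

{\it Lemma \ref{generator} proof.} There are five steps. We analyze a relay system, replace it by four logistic equations, and code its orbits by symbols. We then choose the output and verify (\ref{past}) and (\ref{future}).

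\medskip
{\it Step 1: a relay system.} For $\xi\in\R^3$, $s\in[-1,1]$ and $M\geq3$ put
\[
F(\xi,s)=\big(\xi_1-\xi_2-s,\ \xi_1+\xi_2-s,\ M(s-\xi_3)\big),\qquad h=\xi_1+\xi_3,
\]
and consider $\dot\xi=F(\xi,\mathrm{sgn}\,h)$. Parameterize the plane $h=0$ by $\Pi(a,b)=(1+a,b,-1-a)$, and let $\eta=M^{-2}$. At $\Pi(a,b)$ with $|a|\leq\eta$ and $|b|\leq1$,
\begin{equation}\label{transversal}
\nabla h\cdot F=(1-s)+M(1+s)+(M+1)a-b>1/2\qquad\mbox{for all } s\in[-1,1].
\end{equation}
Since $F$ is odd, $\nabla h\cdot F<-1/2$ at $-\Pi(a,b)$.

While $h>0$, the solution starting at $\Pi(a,b)$ is
\[
\xi(t)=\big(1+e^t(a\cos t-b\sin t),\ e^t(a\sin t+b\cos t),\ 1-(2+a)e^{-Mt}\big).
\]
Let $\tau$ be its first return time to $h=0$, and write $\xi(\tau)=-\Pi(P_1,P_2)$. Then
\[
P_1=-(2+a)e^{-M\tau},\qquad P_2=-e^\tau(a\sin\tau+b\cos\tau).
\]

First take the limiting case $a=0$, $M=\infty$, in which $h=2-be^t\sin t$. For $j=1,\dots,d+1$ let $I_j$ be the interval of numbers
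\[
b=\frac{2e^{-\tau}}{\cos\vartheta},\qquad \tau=2\pi j+\frac\pi2+\vartheta,\qquad|\vartheta|\leq\arctan\frac13 .
\]
These intervals are disjoint and lie in $(0,1/100)$. The function $e^t\sin t$ is less than $e^{2\pi j-\pi}$ on $[0,2\pi j]$ and has positive derivative on $[2\pi j,\tau]$. So $\tau$ is indeed the first zero of $h$, and it is simple. Here $P_2=2\tan\vartheta$ ranges over $[-2/3,2/3]$. Since $db/d\vartheta=b(\tan\vartheta-1)$, we have $|dP_2/db|>100$.

Now let $M$ be large and $(a,b)\in R_j=[-\eta,\eta]\times I_j$. For $0<t\leq1$,
\[
h=(2+a)(1-e^{-Mt})+\big[e^t(a\cos t-b\sin t)-a\big]\geq t-4(|a|+|b|)t>0 .
\]
For $t\geq1$ the term $(2+a)e^{-Mt}$ tends to zero with its derivatives as $M\to\infty$. By the implicit function theorem, $\tau$ and its gradient approach their limiting values at $(0,b)$, uniformly on $R_j$. Hence there is $L_0\geq1$, independent of $M$, such that for large $M$ the following hold on each $R_j$:
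\begin{itemize}
\item[(i)] $|P_1|<\eta$ and $|P_2|<1$;
\item[(ii)] $P_2(a,\cdot)$ is above $1/2$ at one end of $I_j$ and below $-1/2$ at the other;
\item[(iii)] $|\partial_bP_2|>4$, $|\partial_aP_2|<L_0$ and $|\partial_aP_1|+|\partial_bP_1|<1/(2L_0)$.
\end{itemize}
In addition, every return time on $R_2$ exceeds every return time on $R_1$ by more than $5$. Fix such an $M$.

\medskip
{\it Step 2: four logistic equations.} Put $F_K(\xi,s)=F(K\tanh(\xi/K),s)$ and consider
\begin{equation}\label{core}
\dot\xi=F_K(\xi,\tanh Kh).
\end{equation}
Along its solutions, the four variables $\xi_1/K$, $\xi_2/K$, $\xi_3/K$, $Kh$ satisfy a system of the form (\ref{tanh}).

We claim that, as $K\to\infty$, the return map and return time of (\ref{core}) converge in $C^1(R_j)$ to those of the relay. Note that $F_K\to F$ in $C^1$ on compact sets. Choose a small $h_0>0$. By (\ref{transversal}), we may use $h$ as the independent variable on the initial and final pieces of the orbit, where $0\leq h\leq h_0$:
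\[
\frac{d(\xi,t)}{dh}=\frac{(F_K(\xi,\tanh Kh),\,1)}{\nabla h\cdot F_K(\xi,\tanh Kh)} .
\]
The right-hand side and its $\xi$-derivative at fixed $h$ are bounded uniformly in $K$. For each $h>0$ they converge, uniformly in $\xi$, to those of the relay. Gronwall's inequality and dominated convergence, applied to this equation and to its variational equation, give $C^1$ convergence on these two pieces. Near the middle piece $h$ is bounded away from zero, and the vector fields themselves converge in $C^1$. This proves the claim.

The integral of $\tanh Kh$ up to the first return also converges uniformly to the relay return time. Fix $K$ so large that (i)--(iii) hold for (\ref{core}), and that all values of this integral on $R_2$ exceed all its values on $R_1$. From now on $P=(P_1,P_2)$ refers to (\ref{core}).

\medskip
{\it Step 3: symbols.} Let $Q=[-\eta,\eta]\times[-1/2,1/2]$, with the norm $\max(L_0|a|,|b|)$. By (ii) and (iii), for $(a,b')\in Q$ there is exactly one $b=H_j(a,b')\in I_j$ with $P_2(a,b)=b'$. Put $G_j(a,b')=P_1(a,H_j(a,b'))$. By (iii), both $H_j$ and $L_0G_j$ are $\frac12$-Lipschitz on $Q$. For any $\omega\in\{1,\dots,d+1\}^{\mathbb Z}$, the map
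\[
(a_k,b_k)_{k}\ \mapsto\ \big(G_{\omega_{k-1}}(a_{k-1},b_k),\ H_{\omega_k}(a_k,b_{k+1})\big)_{k}
\]
is therefore a contraction of $Q^{\mathbb Z}$ in the supremum norm. Its fixed point satisfies $(a_k,b_k)\in R_{\omega_k}$ and $P(a_k,b_k)=(a_{k+1},b_{k+1})$. As (\ref{core}) is odd, it has a solution $\xi_\omega$ that crosses $h=0$ successively at the points $(-1)^k\Pi(a_k,b_k)$, at times $T_k$ with $T_0=0$. These solutions are uniformly bounded, and the gaps $T_{k+1}-T_k$ lie between two positive constants.

Suppose that $\omega$ and $\omega'$ agree for $k_1\leq k\leq k_2$, and let $\delta_k$ be the distance between their $k$-th points in $Q$. Then $\delta_k\leq\frac12\max(\delta_{k-1},\delta_k,\delta_{k+1})$ for $k_1<k\leq k_2$, so
\[
\delta_k=O\big(2^{-\min(k-k_1,\,k_2-k)}\big).
\]
The arc between two crossings and its duration depend in a Lipschitz way on the starting point in $R_j$. Summing geometric series gives two facts.
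\begin{itemize}
\item[(a)] The integrals of a fixed Lipschitz function along the two orbits, from crossing $k_1$ to crossing $k_2$, differ by $O(1)$. In particular, so do the durations.
\item[(b)] If $\omega$ and $\omega'$ agree for all $k\leq k_2$, the crossing times differ by $O(2^{k-k_2})$ for $0\leq k\leq k_2$. Hence, for some fixed $\gamma_0>0$, we have $|\xi_\omega(t)-\xi_{\omega'}(t)|=O(e^{-\gamma_0(T_{k_2}-t)})$ on $[0,T_{k_2}]$.
\end{itemize}

{\it Step 4: the output.} For $l=0,\dots,d$ let $\omega^l$ equal $l+1$ at even indices and $1$ at odd indices. These sequences give $d+1$ distinct periodic orbits. Their time averages $\mu_l$ are probability measures with disjoint supports. So the linear map
\[
f\mapsto\big(\mu_l(f)-\mu_0(f)\big)_{l=1}^d
\]
takes the continuous functions on a large cube onto $\R^d$.

Let $f_1=\tanh Kh$. The orbit of $\omega^0$ is symmetric under $\xi\mapsto-\xi$, so $\mu_0(f_1)=0$. By the choice of $K$, $\mu_1(f_1)>0$. Thus $f_1$ has a nonzero image. The functions $\tanh\ell(\xi)$, with $\ell$ affine, span a dense subspace of the continuous functions \cite{Cybenko}. We can therefore choose $f_i=\tanh\ell_i(\xi)$, $2\leq i\leq d$, so that the images of $f_1,\dots,f_d$ form a basis.

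The means of $(f_1,\dots,f_d)$ over the $d+1$ orbits are now affinely independent. Let $\phi$ be an affine function of $(f_1,\dots,f_d)$ whose means $\bar\phi_0,\dots,\bar\phi_d$ contain $[-3,3]^d$ in their convex hull. Adjoining the variables $\ell_2(\xi),\dots,\ell_d(\xi)$ to those of Step 2 gives a system (\ref{tanh}) with $d+3$ equations and output $\phi$. Let $\Omega$ consist of the outputs along the solutions $\xi_\omega$. Their initial states correspond to points of the compact set $\Pi(Q)$.

\medskip
{\it Step 5: steering.} Let $\omega$, $S$, $L$ and $v$ be given. Cut $[S,S+L]$ into $\lceil\sqrt L\,\rceil$ equal intervals. On each, replace $v$ by a step function with the same integral, at most $d+1$ steps, and values among the $\bar\phi_l$. The resulting function $\tilde v$ has $O(\sqrt L)$ steps, and $\int_S^t(v-\tilde v)=O(\sqrt L)$.

Define $\omega'$ as follows. Keep the symbols of $\omega$ up to and including the first index $k$ with $T_k\geq S$. Then go through the steps of $\tilde v$ in order. For a step with value $\bar\phi_l$, copy the symbols of $\omega^l$ for as many full periods of its orbit as fit into that step. Continue arbitrarily after the last step. Let $\tilde\phi$ be the output for $\omega'$.

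Fact (b) gives (\ref{past}). The first new block of symbols starts at time $S+O(1)$. By (a), the duration of each block differs from the length of its step by $O(1)$, and the integral of $\tilde\phi-\bar\phi_l$ over any initial part of the block is $O(1)$. There are $O(\sqrt L)$ blocks. So the graphs of $\int_S^t\tilde\phi$ and $\int_S^t\tilde v$ lie within $O(\sqrt L)$ of each other. Both functions are uniformly Lipschitz, and (\ref{future}) follows. {\it This proves the lemma.}

\bigskip
{\it Theorem \ref{upper} proof.} Let $\psi(p)=\kappa^{-1}\tanh\kappa p$, where $\kappa>0$ is a small constant. Run the system of Lemma \ref{generator} at speed $\lambda$, and adjoin variables $p_1,\dots,p_r\in\R^d$ with
\[
\dot p_j=\psi(p_{j+1})\quad(j<r),\qquad \dot p_r=\phi(\lambda t),\qquad y=\psi(p_1).
\]
In the variables $\kappa p_j$ the whole system has the form (\ref{tanh}). It has $(r+1)d+3$ equations and coefficients $O(\lambda)$.

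The signal $g$ would be produced exactly by the states and input
\[
p_1^*=\psi^{-1}(g),\qquad p_{j+1}^*=\psi^{-1}(\dot p_j^*),\qquad v^*=\dot p_r^* .
\]
As $\kappa\to0$, $\psi^{-1}$ tends to the identity in $C^r[-3,3]$. Hence for small $\kappa$, uniformly in $g$, these functions are defined and bounded by $2$. Take $p_j(0)=p_j^*(0)$.

Let $L\geq\max(1,1/\gamma_0)$ be a large constant and let $\lambda\geq L$. Put
\[
\Delta=L/\lambda,\qquad\theta=t/\Delta,\qquad e_j=(p_j-p_j^*)/\Delta^{r-j+1}.
\]
Then
\[
\frac{de_j}{d\theta}=D_je_{j+1}\quad(j<r),\qquad\frac{de_r}{d\theta}=\phi(L\theta)-v^*(\Delta\theta).
\]
Here $D_j$ is diagonal, and its entries are difference quotients of $\psi$. They lie in $[0,1]$, and in $[1-9\kappa^2,1]$ when $|e_{j+1}|\leq1$.

The linear chain $\bar e_j'=\bar e_{j+1}$, $\bar e_r'=\hat v$ is controllable. So there is $\rho\in(0,1/2)$, depending only on $r$, such that any state with $|\bar e|\leq\rho$ can be brought to zero in unit time with $|\hat v|\leq1$ and $|\bar e|\leq1/2$ throughout.

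We choose $\phi$ in stages $N=0,1,\dots$, beginning with any member of $\Omega$. At the start of stage $N$ we require $|e(N)|\leq\rho$, which holds for $N=0$. Let $\hat v$ and $\bar e$ bring $e(N)$ to zero on $[N,N+1]$. Apply Lemma \ref{generator} with $S=NL$ and $v(L\theta)=v^*(\Delta\theta)+\hat v(\theta)$, and let $\tilde e$ be the error for the new output $\tilde\phi$.

Since $\psi$ is $1$-Lipschitz, repeated integration of (\ref{past}) gives
\begin{equation}\label{revision}
|\tilde e(\theta)-e(\theta)|\leq\frac{A_0}{\gamma_0L}\exp\big(-\gamma_0L(N-\theta)\big),\qquad0\leq\theta\leq N .
\end{equation}
On $[N,N+1]$, inequalities (\ref{future}) and (\ref{revision}) give $\tilde e_r-\bar e_r=O(L^{-1/2})$. For $j<r$,
\[
(\tilde e_j-\bar e_j)'=D_j(\tilde e_{j+1}-\bar e_{j+1})+(D_j-I)\bar e_{j+1}.
\]
Downward induction on $j$ shows that, for $L$ large and $\kappa$ small,
\[
|\tilde e_j-\bar e_j|=O(L^{-1/2}+\kappa^2)\leq\rho\quad\mbox{and}\quad|\tilde e_j|\leq1\qquad\mbox{on }[N,N+1].
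\]
The implied constants depend only on $r$ and $d$. In particular $|\tilde e(N+1)|\leq\rho$, and the next stage can begin.

By (\ref{revision}), all later stages together change the error at a given time by at most $2A_0/(\gamma_0L)$, which we may assume to be at most $1$. So after stage $N$ we have $|e|\leq2$ on $[0,N+1]$. A limit point of the initial states gives a solution with $|e|\leq2$ on $[0,\infty)$. For this solution $|p_j-p_j^*|\leq2(L/\lambda)^{r-j+1}$.

For $j<r$, the derivative $y^{(j)}$ is a fixed smooth function of $p_1,\dots,p_{j+1}$, and $g^{(j)}$ is the same function of $p_1^*,\dots,p_{j+1}^*$. Hence $|y^{(j)}-g^{(j)}|=O(\lambda^{j-r})$. Take $\lambda$ to be a small constant multiple of $\Lambda$. For a signal given only on $[0,1]$, stop at the stage containing $t=1$, set $v=0$ beyond that time, and use the same estimates up to that time. {\it This proves the theorem.}

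\bigskip
For the lower bounds, ``definable'' means definable with parameters in the real field with exponentiation, which is o-minimal \cite{Wilkie}. We use the following standard facts \cite{vdD}. Definable sets have finite decompositions into $C^1$ cells, uniformly in parameters. Closures and definable images do not raise dimension. In a definable family of sets, the parameters of the members of dimension $k$ form a definable set; if that set has dimension $k'$, the total space over it has dimension $k+k'$. We also use the theorem on Hausdorff limits \cite{vdDlim,LS}:
\begin{itemize}
\item[(H)] The Hausdorff closure of a definable family of nonempty compact subsets of a fixed cube is again a definable family. If the original sets have dimension at most $k$, so do their limits.
\end{itemize}

The next lemma is a parameter count of the kind used in \cite{Sontag}.

\begin{lem}\label{generic}
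Let a definable family of subsets of $\R^m$ of dimension less than $m$ be given. There are a polynomial $g_*$ with $\|g_*\|_r\leq1/4$ and times $t_0,\dots,t_D\in(0,1)$ such that no member of the family contains all the points $Jg_*(t_i)$.
\end{lem}

{\it Lemma \ref{generic} proof.} Let the family have $D$ real parameters. The tuples of $D+1$ points that lie in a common member form a definable set of dimension at most
\[
D+(D+1)(m-1)<(D+1)m .
\]
This set has empty interior. Fix distinct $t_0^0,\dots,t_D^0\in(0,1)$, and choose a tuple $(\bfb_0,\dots,\bfb_D)$ outside the set, with $\bfb_i$ close to $(t_i^0,0,\dots,0)$. Let $t_i$ be the first coordinate of $\bfb_i$. Hermite interpolation gives a vector polynomial $G$ with $G(0)=0$ and $(t_i,G(t_i),\dots,G^{(r)}(t_i))=\bfb_i$. Its degree is bounded, and its coefficients are as small as we please. Take $g_*=G'$. {\it This proves the lemma.}

\bigskip
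{\it Lemma \ref{slices} proof.} Let $p=(\alpha,W,\bfC,\bfc_0,\bfu_0)$. Along solutions of (\ref{sys}) we have $y^{(j)}=Y_j(\bfx)$, where $Y_j$ is a polynomial in $\bfx$ and $p$. For arbitrary $(t,\bfv)\in\R^{n+1}$ put
\begin{equation}\label{param}
\bfx=\sigma(\bfu_0+\alpha t+W\bfv),\qquad\bfb=\big(t,\ \bfC\bfv+\bfc_0t,\ Y_0(\bfx),\dots,Y_{r-1}(\bfx)\big).
\end{equation}
Let $\Gamma_p$ be the closure of the set of such pairs $(\bfb,\bfx)$ with $\bfb\in[-2,2]^m$. These sets form a definable family of compact sets of dimension at most $n+1\leq m+2$. By (\ref{volterra}), $(Jy(t),\bfx(t))\in\Gamma_p$ whenever $|Jy(t)|\leq2$.

Let $\mathcal{G}$ be the Hausdorff closure of the family of nonempty $\Gamma_p$. For $\Gamma\in\mathcal{G}$ write $\Gamma[\bfb]=\{\bfx:(\bfb,\bfx)\in\Gamma\}$. By (H), $\dim\Gamma\leq m+2$, and the sets
\[
\{\bfb:\ \dim\Gamma[\bfb]\geq3\},\qquad\Gamma\in\mathcal{G},
\]
form a definable family whose members have dimension at most $m-1$. Let $g_*$ and $t_0,\dots,t_D$ be given by Lemma \ref{generic} for this family. Let $\mathcal{Z}$ be the Hausdorff closure of the family of all nonempty slices $\Gamma[\bfb]$ of dimension at most two. By (H) and cell decomposition, $\mathcal{Z}$ is thin.

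Suppose that the assertion fails for some $\rho$. Take counterexamples $\bfx_k$, $y_k$ with parameters $p_k$ and $\delta_k\to0$. Then $Jy_k\to Jg_*$ uniformly, and we may assume that $\Gamma_{p_k}\to\Gamma\in\mathcal{G}$. For some $i$, the slice $Z=\Gamma[Jg_*(t_i)]$ has dimension at most two. If $|s_k-t_i|\leq\delta_k$, then $Jy_k(s_k)\to Jg_*(t_i)$, so every limit point of $\bfx_k(s_k)$ lies in $Z$. Hence $Z$ is nonempty and belongs to $\mathcal{Z}$, and
\[
\max_{|t-t_i|\leq\delta_k}\mathrm{dist}(\bfx_k(t),Z)\to0 .
\]
This contradicts the choice of $\bfx_k$. {\it This proves the lemma.}

\bigskip
We next treat all systems at once by means of the extended state
\[
X=(\bfx,\ \alpha/\Lambda,\ W/\Lambda,\ \bfC/\Lambda,\ \bfc_0/\Lambda)\in\mathcal{X}=[0,1]^n\times[-1,1]^{(n+d)(n+1)}.
\]
In the time $\tau=\Lambda t$ it follows the flow $\Phi^\tau$ of a polynomial vector field that does not depend on $\Lambda$. Also, $y/\Lambda$ is a fixed polynomial in $X$. Cut the field off outside a neighborhood of the invariant set $\mathcal{X}$, and regard it as a $C^\infty$ field on a large torus. Put $f=\Phi^1$ and
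\[
d_N(X,X')=\max_{0\leq k<N}|f^kX-f^kX'| .
\]
A set is $(N,\varepsilon)$-separated if its distinct points have $d_N\geq\varepsilon$. We use three known results on a $C^\infty$ diffeomorphism $f$ of a compact manifold.
\begin{itemize}
\item[(Y)] For each $\gamma>0$ there are $\varepsilon,A_1>0$ such that, for all $N$, every $d_N$-ball of radius $\varepsilon$ is covered by the images of at most $A_1e^{\gamma N}$ maps $\Psi$. Each $\Psi$ is defined on a unit cube of dimension at most that of the manifold, and $f^k\circ\Psi$ is $1$-Lipschitz for $0\leq k<N$. This is Yomdin's reparameterization theorem \cite{Yomdin,Gromov,Buzzi}.
\item[(M)] Let $\varepsilon,c>0$. Suppose that for infinitely many $N$ we have an $(N,\varepsilon)$-separated set $\mathcal{S}'_N$ with at least $e^{cN}$ points. Then the averages of the point masses at $f^kX$, over $X\in\mathcal{S}'_N$ and $0\leq k<N$, have a weak limit point that is invariant and has entropy at least $c$. This is Misiurewicz's lemma \cite[Section 4.5]{KH}.
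\item[(LY)] If an ergodic measure has positive entropy, then its conditional measures on unstable manifolds, and those on stable manifolds, almost surely have no atoms \cite{LY}.
\end{itemize}

\begin{lem}\label{entropy}
Let $\mathcal{Z}$ be thin, $q>0$ and $\rho_N\to0$. For $N$ in an infinite set, let $\mathcal{S}_N\subset\mathcal{X}$ be nonempty and $(N,N^{-q})$-separated. Suppose that for each $X\in\mathcal{S}_N$ there is $Z\in\mathcal{Z}$ such that the $\bfx$-component of $\Phi^\tau X$ stays within $\rho_N$ of $Z$ for $0\leq\tau\leq N-1$. Then $\log|\mathcal{S}_N|=o(N)$.
\end{lem}

{\it Lemma \ref{entropy} proof.} Suppose that $|\mathcal{S}_N|\geq e^{3cN}$ infinitely often, with $c>0$. Apply (Y) with $\gamma=c$. The image of one map $\Psi$ contains at most polynomially many points of $\mathcal{S}_N$, since their preimages are $N^{-q}$ apart. So, for large $N$, a $d_N$-ball of radius $\varepsilon$ contains at most $e^{2cN}$ of them. A maximal $(N,\varepsilon)$-separated subset of $\mathcal{S}_N$ then has at least $e^{cN}$ points, and (M) gives an invariant measure $\mu$ of positive entropy.

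Let $\nu$ be an ergodic component of positive entropy carried by $\mathrm{supp}\,\mu$. Choose $X\in\mathrm{supp}\,\nu$ whose forward $f$-orbit is dense in $\mathrm{supp}\,\nu$. In the averages defining $\mu$, the iterates with $k>N-\sqrt N$ have vanishing total weight. Hence, along a subsequence, $X=\lim f^{k_N}X_N$ with $X_N\in\mathcal{S}_N$ and $k_N\leq N-\sqrt N$. We may assume that the members of $\mathcal{Z}$ attached to the points $X_N$ converge to some $Z\in\mathcal{Z}$.

Let $\hat Z$ be the product of $Z$ with the point formed by the coefficient components of $X$. Then $\Phi^\tau X\in\hat Z$ for all $\tau\geq0$. Since $\hat Z$ is closed, $\Phi^\tau(\mathrm{supp}\,\nu)\subset\hat Z$ for all $\tau\geq0$. Write $\hat Z$ as a finite union of $C^1$ submanifolds $\Sigma$ of dimension at most two. We shall find three independent vectors in one tangent space of some $\Sigma$.

Along any orbit, the times at which it meets a given $\Sigma$ without being tangent to it are isolated, hence countable. By Fubini's theorem there is $\tau\in[0,1]$ such that, at $\Phi^\tau_*\nu$-almost every point, the vector field is tangent to every $\Sigma$ containing that point. Replace $\nu$ by $\Phi^\tau_*\nu$, which is ergodic and has the same entropy. The field is nonzero almost everywhere, for otherwise $\nu$ would be a point mass. Its images under $Df^k$ are bounded for $k\in\mathbb Z$. So it lies in the neutral part $E^c$ of the Oseledets splitting $E^u\oplus E^c\oplus E^s$.

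Fix $\Sigma$ with $\nu(\Sigma)>0$. The Oseledets-regular points $X'\in\Sigma$ with $T_{X'}\Sigma\cap E^u=\{0\}$ form a discrete subset of each unstable manifold, in the topology of that manifold. Such a subset is countable, so by (LY) these points have $\nu$-measure zero. The same applies to $E^s$. Thus at almost every point of $\Sigma$ the tangent space contains nonzero vectors of each of $E^u$, $E^c$ and $E^s$. This contradicts $\dim\Sigma\leq2$. {\it This proves the lemma.}

\medskip
Finally, a small uniform error forces small errors in the derivatives.

\begin{lem}\label{interp}
Let $s>0$ and let $\Lambda\to\infty$ along a sequence. Suppose that $y_\Lambda\in\mathcal{Y}_n(\Lambda)$, that $\|g_\Lambda^{(k)}\|=O(\Lambda^{k+1})$ for each $k$, and that $\|y_\Lambda-g_\Lambda\|=O(\Lambda^{-s})$. Then $\|y_\Lambda-g_\Lambda\|_j\to0$ for every integer $0\leq j<s$.
\end{lem}

{\it Lemma \ref{interp} proof.} Differentiating along $\Phi^{\Lambda t}$ gives $\|y_\Lambda^{(k)}\|=O(\Lambda^{k+1})$. Apply the Landau--Kolmogorov inequality on an interval,
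\[
\|e^{(j)}\|\leq\mathrm{const}(k)\big(\|e\|+\|e\|^{1-j/k}\|e^{(k)}\|^{j/k}\big),\qquad j<k,
\]
to $e=y_\Lambda-g_\Lambda$. It gives $\|e^{(j)}\|=O(\Lambda^{j-s+(s+1)j/k})$. For large $k$ the exponent is negative. {\it This proves the lemma.}

\bigskip
{\it Theorem \ref{lower} proof.} Fix a $C^\infty$ function $\Theta:\R\to\R^d$ supported in $(0,1)$, with $\|\Theta\|_r\leq1/2$ and $\Theta_0=|\Theta(1/2)|>0$. Let $g_*=0$ in part 1), and let $g_*$ be given by Lemma \ref{slices} in part 2).

Suppose that, for some $A>0$, we have $E_n(\Lambda)<A\Lambda^{-r}$ along a sequence $\Lambda\to\infty$. Put $\ell=(4A/\Theta_0)^{1/r}\Lambda^{-1}$ and consider the test signals
\[
g(t)=g_*(t)+\ell^r\sum_{k=0}^{\lfloor1/\ell\rfloor-1}\epsilon_k\,\Theta(t/\ell-k),\qquad\epsilon_k\in\{0,1\}.
\]
They belong to $B^r$ once $\ell\leq1$. For each of them choose a solution whose output is within $A\Lambda^{-r}$ of it.

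If two patterns differ in the digit $\epsilon_k$, the signals differ by $4A\Lambda^{-r}$ at the midpoint $t$ of the cell $[k\ell,(k+1)\ell]$. The outputs differ there by at least $2A\Lambda^{-r}$. So the extended states satisfy
\begin{equation}\label{gap}
|X(t)-X'(t)|\geq c_1A\Lambda^{-r-1},
\end{equation}
where $c_1>0$ depends only on $n$ and $d$.

1) For $t\leq1$ the map $\Phi^{\Lambda t}$ has Lipschitz constant $e^{O(\Lambda)}$. By (\ref{gap}), the extended initial states are at least $c_1A\Lambda^{-r-1}e^{-O(\Lambda)}$ apart. They lie in the fixed cube $\mathcal{X}$. Hence $2^{\lfloor1/\ell\rfloor}\leq e^{c_2\Lambda}$ for large $\Lambda$, with $c_2$ independent of $A$. This is false if $A$ is small enough, which proves part 1).

2) Now $A$ is arbitrary. Every test signal satisfies $\|g-g_*\|_{r-1}\leq\ell$ and $\|g^{(k)}\|=O(\Lambda^k)$. By Lemma \ref{interp} with $s=r$, the chosen outputs satisfy $\|y-g_*\|_{r-1}\to0$, uniformly over the patterns. Put $U_i=[t_i,t_i+\Lambda^{-1/2}]$. By Lemma \ref{slices} there are numbers $\rho_\Lambda\to0$ such that every pattern has an index $i$ for which $\bfx(t)$ stays within $\rho_\Lambda$ of one member of $\mathcal{Z}$ on $U_i$.

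Some index $i$ serves at least a fraction $1/(D+1)$ of the patterns. The window $U_i$ contains at least $c_3\sqrt\Lambda-2$ whole cells, where $c_3=(\Theta_0/4A)^{1/r}$. The patterns served by $i$ therefore have at least
\[
\frac{2^{c_3\sqrt\Lambda-2}}{D+1}
\]
different restrictions to those cells. Choose one such pattern for each restriction. Let $N=\lfloor\sqrt\Lambda\rfloor+1$, and let $\mathcal{S}_N$ be the set of the corresponding extended states at time $t_i$.

Any two of these orbits satisfy (\ref{gap}) at some $t\in U_i$. The flow over a time at most $1$ is uniformly Lipschitz. So the two states have $d_N$-distance at least a constant times $\Lambda^{-r-1}$, which exceeds $N^{-2r-3}$ for large $\Lambda$. Thus the sets $\mathcal{S}_N$ satisfy the hypotheses of Lemma \ref{entropy}, yet their size is exponential in $N$. This contradiction holds for every $A$, so $\Lambda^rE_n(\Lambda)\to\infty$. {\it This proves the theorem.}

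\bigskip
{\it Theorem \ref{saturation} proof.} Let $\mathcal{T}_p\subset\R^m\times\R$ be the set of pairs $(\bfb,z)$, where $\bfb$ and $\bfx$ are given by (\ref{param}) and $z$ is the first component of $Y_r(\bfx)$. Then $\dim\mathcal{T}_p\leq n+1\leq m$, and $(Jy(t),y_1^{(r)}(t))\in\mathcal{T}_p$ along the solution with parameters $p$.

Take a cell decomposition of $\R^m\times\R$, uniform in $p$, that is compatible with $\mathcal{T}_p$ and with the hyperplane $z=0$. Over each open cell of $\R^m$, the set $\mathcal{T}_p$ consists of finitely many disjoint graphs of continuous functions, because its dimension is at most $m$. Each of these functions is positive, negative or identically zero. A continuous path over the cell stays on one graph. Therefore $y_1^{(r-1)}$ is monotone on every time interval on which $Jy$ stays in one open cell.

Let $\mathcal{N}_p$ be the union of the boundary of $[-2,2]^m$ with the part of that cube not covered by the open cells. These sets form a definable family of nonempty compact sets of dimension less than $m$. By (H), Lemma \ref{generic} applies to the Hausdorff closure of this family. It gives $g_*$ and points $\bfb_i=Jg_*(t_i)$. The closure is compact, so there is $\rho>0$ such that every $\mathcal{N}_p$ misses the open $\rho$-ball about some $\bfb_i$. That ball is connected and hence lies in one open cell.

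Choose open intervals $U_i\ni t_i$ on which $|Jg_*-\bfb_i|<\rho/3$. Obtain $g$ from $g_*$ by adding $\frac12k^{-r}\sin kt$ to the first component. For large $k$ we have $g\in B^r$ and $|Jg-\bfb_i|<2\rho/3$ on $U_i$, and $g_1^{(r)}$ takes both signs on every $U_i$. If $\|y-g\|_{r-1}$ is below a suitable $\varepsilon_0>0$, then for every $i$ the function $y_1^{(r-1)}$ is not monotone on $U_i$, while $|Jy-\bfb_i|<\rho$ there. This contradicts the two preceding paragraphs and proves the first assertion.

The second assertion follows from the first and Lemma \ref{interp}, with $g_\Lambda=g$. {\it This proves the theorem.}

\end{document}
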